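# Lookout: A Lookahead Threshold for Auditing MoE Routes Without Receipts

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted selector can help audit a mixture-of-experts (MoE) backend by drawing two valid routes and letting a secret key choose between them. SentinelMark-MoE does this, but it also sends the auditor one bit per decision and relies on repeated changes for its evidence. We ask whether the choice alone can act as an authentication tag. With no message from selector to auditor, can one visible change be caught after a delay that does not grow with the audit length $N$?

The answer depends on the lookahead $\ell$, the number of later decisions whose candidates are already drawn. Suppose no route summary has probability above a fixed $p<1$, and let $\ell_*=\log\log N/\log(1/p)$. We give a protocol with lookahead $\lceil\ell_*+(\log\ell_*)^3\rceil$ that preserves the routing distribution exactly and has false-alarm probability at most $1/N$. After a start-up of $\log^2N$ rounds, the backend's first change escapes for $d$ rounds with probability at most $2^{-(1-p)d}+o(1)$. For uniform samplers, no amount of lookahead improves this exponential rate.

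The threshold is sharp to first order. Take any fixed i.i.d. sampler with largest probability $p$. If $\ell_*-\ell\to\infty$, every receipt-free protocol that preserves all samplers and has false-alarm probability at most $\alpha$ misses $\Omega(\log N)$ consecutive changes with probability at least $1-\alpha-o(1)$. The results are asymptotic. They use an ideal random function and a backend that sees only the selected routes.

## 1 Introduction

An MoE router decides which experts should process a token, and a separate backend does the work. SentinelMark-MoE (Anonymous, 2027) audits that backend through the routing decision itself. Its selector draws two routes and dispatches the one whose summary, or *view*, has the larger secret score. A trusted observer reports the view that ran. The selector also sends a *receipt*: one bit saying whether the two candidate views differed. Its authors leave unresolved whether the small receipt justifies the cost and delay of statistical detection.

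Once a bit can be sent, there is a faster option. Let it be a secret hash of all views selected so far. A change then escapes for $d$ rounds with probability $2^{-d}$, there are no false alarms, and no second candidate is needed. Keyed selection is therefore most interesting when the selector sends nothing.

This leads to our question: *can the choice between two routes replace an authentication tag?* The obstacle is that the candidates sometimes coincide. During a run of such collisions, an honest selector is forced to produce whatever it draws. An audit of length $N$ contains runs of length proportional to $\log N$, so logarithmic delay might seem unavoidable.

A short view of the future removes this obstacle. A selector with several independent requests in its queue can draw their candidates before dispatching the first. It can then use its present choices to warn the auditor about coming collisions. It needs to see only about $\log\log N/\log(1/p)$ rounds ahead, far less than the length of the runs that cause the problem.

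Our contributions are:

- We design Lookout, which preserves every sampler and controls false alarms without receipts. Under a per-round min-entropy bound, its delay after start-up has a geometric tail, up to a vanishing error.
- We prove that slightly less lookahead forces delay $\Omega(\log N)$ on i.i.d. samplers, for every protocol that preserves all samplers.
- We prove that Lookout's rate of $1-p$ bits per round is optimal for uniform samplers.

## 2 Problem, Scope, and Related Work

**Routing with lookahead.** We identify each route with its view in a finite set $\mathcal O$. Rounds are $t=1,2,\dots$, and the audit covers the first $N$. A *sampler* supplies a law $D_t$ on $\mathcal O$. The candidate set $C_t$ holds two fresh independent draws from $D_t$. The round is a *collision* if $|C_t|=1$ and is *active* otherwise.

A selector with lookahead $\ell$ chooses $Y_t\in C_t$ as a function of a key $K$ and $C_1,\dots,C_{t+\ell}$. The key includes all protocol randomness. The law $D_t$ may depend on $Y_1,\dots,Y_{t-\ell-1}$. This covers, for example, $\ell+1$ independent requests served in rotation.

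A protocol is *preserving* if, for every sampler, $Y$ has the same joint law as when each $Y_t$ is drawn directly from $D_t$. A sampler is *$p$-spread* if $\max_vD_t(v)\le p$ for every round and history. Logarithms are natural unless marked.

**Observation and attacker.** The backend chooses an executed view $\tilde Y_t$ from $Y_1,\dots,Y_t$ and its own randomness. It has no other information about the key or candidates, including from timing. The auditor sees only $K$ and the executed views. Let $\tau$ be its first alarm, with $\tau=\infty$ if there is none by round $N$. The false-alarm probability is $\mathbb P[\tau\le N]$ when $\tilde Y=Y$. Changes that leave the view intact are outside our scope.

**Detection delay.** Let $\nu$ be the first round with $\tilde Y_\nu\ne Y_\nu$. For a given protocol and sampler, define the miss probability

$$
m_N(d)=\sup_{\text{backends}}\mathbb P\big[\log^2N<\nu\le N-d+1,\ \ \tau\ge\nu+d\big].\tag{1}
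$$

The backend may choose $\nu$ adaptively and act arbitrarily afterwards. In particular, it may make just one change.

**Authentication through sampling.** Keyed choice among samples appears in steganography (Hopper et al., 2002) and watermarking (Dathathri et al., 2024; Bahri & Wieting, 2024; Giboulot & Furon, 2024). Fairoze et al. (2023) embed whole signatures in generated text. Chaining checks along a stream is standard when the sender may add redundancy (Gennaro & Rohatgi, 1997; Franklin et al., 2013). The chained fragile watermark of Chen & Wang (2026) has an exponential miss bound for a nonadaptive edit, but changes the sampling distribution. We borrow keyed choice and prefix-dependent checks from this literature.

**Change detection and future information.** Logarithmic delay is classical in change detection (Lorden, 1971). For a finite-horizon criterion close to (1), Huang & Veeravalli (2025) prove an $\Omega(\log N)$ bound for independent observations under a likelihood-ratio moment condition. Lookout avoids that bound because its selected views are strongly dependent given the key.

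Collisions resemble stuck memory cells. The rate $1-p$ matches the capacity of a binary memory whose writer knows the stuck cells in advance (Kuznetsov & Tsybakov, 1974; Fridrich et al., 2005). Those results concern block coding and do not address audit delay. The closest analogue of our threshold is in queueing, where enough lookahead turns a diverging delay into a bounded one (Spencer et al., 2014; Xu, 2015).

## 3 Method and Guarantees

The key colours every prefix of views green or red. The selector follows green prefixes, while a changed sequence soon meets a red one. Since green paths can run out, the key also attaches instructions to prefixes. By choosing a suitable prefix, the selector can tell the auditor to skip a short stretch or to stop checking for a longer period.

**Parameters.** Fix $p\in(0,1)$ and set

$$
\ell_*=\frac{\log\log N}{\log(1/p)},\qquad \ell=\big\lceil\ell_*+(\log\ell_*)^3\big\rceil,\tag{2}
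$$

$$
r=\lceil4\log_2\ell\rceil,\qquad M=2^r,\qquad k=\lceil r^{3/2}\rceil,\qquad \sigma=2^{-(1-p)+3r/k},
$$

$$
G=\ell\big(\lceil2\ell\log N\rceil+1\big),\qquad H=kG.
$$

For large $N$ we have $\sigma<1$, $r\le k<\ell/4$, and $H\le\log^2N$.

The key contains a uniform offset $U\in\{0,\dots,H-1\}$. The first $U$ rounds use fair coins and are not checked. The remaining rounds form *epochs* of length $H$, each divided into *cells* of length $k$.

**Secret labels.** In each epoch, every nonempty word over $\mathcal O$ receives four labels. All labels are independent, including across epochs.

- Its colour is green with probability $\sigma$ and red otherwise.
- Its priority is uniform on $[0,1]$.
- Its coin is uniform on $[0,1]$.
- Its instruction is STOP with probability $1/\ell$, SKIP($s$) with probability $1/\ell^2$ for each $1\le s\le\lfloor\ell/k\rfloor$, and CHECK otherwise.

Prefixes are always read from the start of the current epoch.

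**Auditor.** The auditor divides an epoch into *blocks*, beginning with one unchecked cell. At the end of each block it reads the instruction on the executed prefix. CHECK makes the next block one checked cell. SKIP($s$) makes it $s$ unchecked cells. STOP ends checking for the epoch. The auditor alarms if the executed prefix is red during a checked cell, except in the epoch's first $G$ rounds.

**Selector.** A path through a block picks one candidate in each round. Every path through an unchecked block is *admissible*. A path through a checked block is admissible if all its $k$ new prefixes are green. A block is *safe* if it has at least $M$ admissible paths and one of them ends in STOP.

For a block endpoint $x$, let $Z(x)$ count the all-green paths from $x$ through the next cell. Call $x$ *ready* if its instruction is CHECK, $Z(x)\ge M$, and its coin is at most $Z(x)/M^2$.

> **Algorithm 1: Lookout selection in one epoch**
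>
> 1. If the first block is not safe, go to Step 5.
> 2. At the start of the current block $B$, let $s$ be the least number of cells after $B$ that together contain at least $r$ active rounds. If $B$ and these cells exceed $\ell$ rounds in total, go to Step 4.
> 3. Among endpoints of admissible paths through $B$, propose the ready one of highest priority. If none is ready, propose the SKIP($s$) endpoint of highest priority. If a proposal exists and the block it announces is safe, dispatch the path to it and return to Step 2. Otherwise go to Step 4.
> 4. Dispatch the admissible path through $B$ whose endpoint has the highest priority among those marked STOP.
> 5. In each remaining round, dispatch the candidate whose new prefix has higher priority.

The algorithm is cut off when the epoch ends. The test in Step 2 needs only the visible window, and it ensures that Step 3 stays inside that window. The selector reads $2^{O(k)}=(\log N)^{o(1)}$ labels to plan a block.

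After a safe start, the selector always keeps a STOP in reserve, so it cannot be forced into an alarm. Restarting is expensive, since a failed start must be given $G=(\log N)^{1+o(1)}$ rounds to reach a STOP. Stops must therefore be rarer than about one per $\log N$ rounds. Their main cause is a window made almost entirely of collisions, which has probability roughly $p^\ell$. This explains the threshold $p^{\ell_*}\log N=1$.

### 3.1 Main theoretical results

All statements use the receipt-free model of Section 2, and limits are taken as $N\to\infty$.

**Theorem 3.1 (Bounded delay above the threshold).** *Fix $p\in(0,1)$. For large $N$, Lookout with the lookahead in (2) has the following properties.*

1. *It is preserving.*
2. *Its false-alarm probability is at most $1/N$ for every sampler.*
3. *For every $p$-spread sampler and every $d\ge1$,*
$$
m_N(d)\le2^{-(1-p)d}+\varepsilon_N,
$$
*where $\varepsilon_N\to0$ depends only on $N$ and $p$.*

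**Theorem 3.2 (Logarithmic delay below the threshold).** *Let $D_t=D$ be a fixed law with largest probability $p<1$ and smallest positive probability $\mu$. Suppose $\ell_*-\ell\to\infty$. Every preserving protocol with lookahead $\ell$ and false-alarm probability at most $\alpha$ under $D$ satisfies*

$$
m_N(g)\ge1-\alpha-o(1),\qquad g=\left\lfloor\frac{\log N}{6\log(1/\mu)}\right\rfloor.
$$

*This holds even if the auditor knows $D$, and the attack changes all $g$ rounds.*

**Theorem 3.3 (The rate is optimal for uniform samplers).** *Fix $\alpha<1$, and let every $D_t$ be uniform on the same $q\ge2$ views. Consider any sequence of protocols with false-alarm probability at most $\alpha$. They may have unlimited lookahead and need not be preserving. There are no constants $A$ and $0<\theta<2^{-(1-1/q)}$ such that $\limsup_Nm_N(d)\le A\theta^d$ for every $d$.*

Section A contains all proofs.

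## 4 Evaluation

Our evaluation is analytical, and we report no experiments. Table 1 compares what happens after the first visible change.

**Table 1: Receipts, lookahead, and detection.** The last two rows use the hypotheses of Theorems 3.2 and 3.1, respectively.

| Protocol | Receipt per round | Lookahead | Effect of the first change |
|---|---|---|---|
| SentinelMark likelihood test | 1 bit | 0 | Alters one update; ignored on a collision |
| Secret hash of the prefix | 1 bit | 0 | Missed for $d$ rounds with probability at most $2^{-d}$ |
| Any preserving protocol | none | $\ell_*-\omega(1)$ | Can be hidden for $\Omega(\log N)$ rounds |
| Lookout | none | $\lceil\ell_*+(\log\ell_*)^3\rceil$ | Missed for $d$ rounds with probability at most $2^{-(1-p)d}+o(1)$ |

Fix an i.i.d. sampler with largest probability $p<1$, a false-alarm level $\alpha\in(0,1)$, and a miss level in $(0,1-\alpha)$. The best delay of a preserving protocol falls from $\Omega(\log N)$ to $O(1)$ when the lookahead grows by only $O((\log\log\log N)^3)$. Lookout's guarantee includes changes made on collision rounds and changes to the losing candidate.

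## 5 Discussion

The threshold is set by the min-entropy $\log(1/p)$. One might have expected the average collision rate instead. However, the backend can wait until it sees a long run of the most likely view. Exact preservation forces each of those rounds to have been a collision with conditional probability $p$ (Lemma A.1).

The results have several limits. The error $\varepsilon_N$ vanishes very slowly, and we make no claim for practical audit lengths. It includes attacks that are never caught, so we do not bound expected delay. Detection needs min-entropy in every round, although preservation and false-alarm control do not. The auditor also needs an ordered observation stream without losses.

We leave open the exact width of the transition, the optimal rate for nonuniform samplers, and the threshold with more than two candidates.

## 6 Conclusion

For $p$-spread samplers, a choice between two routes can asymptotically do the work of a $(1-p)$-bit authentication tag while leaving the routing distribution unchanged. For preserving protocols, the lookahead this takes is $(1+o(1))\log\log N/\log(1/p)$.

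## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A Complete Proofs

### A.1 What the selected views reveal

Write $D\langle\{a\}\rangle=D(a)^2$ and $D\langle\{a,b\}\rangle=2D(a)D(b)$ for $a\ne b$. Fix a word $y$ of length $n$ and a candidate array $c=(c_1,\dots,c_{n+\ell})$. Let $D_t^y$ be the sampler's law along $y$. Write $c\to y$ for the event, over the key, that the selector outputs $y$ on the fixed input $c$. For every key event $E$, the chain rule gives

$$
\mathbb P[Y_{\le n}=y,\ C_{\le n+\ell}=c,\ E]=\mathbb P_K[c\to y,\ E]\prod_{t\le n+\ell}D_t^y\langle c_t\rangle.\tag{3}
$$

Call a selector *balanced* if, for every $n$ and every fixed $c$, its output is uniform on $c_1\times\dots\times c_n$.

**Lemma A.1.** *A selector is preserving if and only if it is balanced. In that case, conditional on $Y_{\le n}=y$, the rounds $t\le n$ are collisions independently, with probabilities $D_t^y(y_t)$.*

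*Proof.* Suppose the selector is balanced, and take $E$ to be the sure event in (3). A round $t\le n$ with $c_t=\{y_t,b\}$ contributes

$$
D_t^y\langle c_t\rangle/|c_t|=D_t^y(y_t)D_t^y(b).
$$

This includes the case $b=y_t$. Summing over $c$ proves preservation. The product form gives the conditional statement.

The converse is the uniqueness argument for symmetric unbiased estimators (Halmos, 1946). Consider samplers that ignore the history. By (3), $\mathbb P[Y_{\le n}=y]$ is a polynomial that is homogeneous of degree two in each vector $D_t$. For a preserving selector, it agrees on the product of simplices with the polynomial for fair-coin selection. By homogeneity the two polynomials are identical. Distinct arrays $c$ give distinct monomials, so their coefficients $\mathbb P_K[c\to y]$ agree. □

### A.2 Proof of Theorem 3.1: preservation and false alarms

Fix $c$ and $U$, and write $\mathbb P_c$ for probability over the rest of the key. The *candidate tree* of an epoch consists of the words obtained by choosing successive letters from the sets $c_t$.

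Let $\Gamma$ be the product of the root-preserving automorphism groups of these trees, together with flips of the initial fair coins. It acts by moving labels within each tree, which preserves their joint law. Algorithm 1 uses only labels and tree shape, so it commutes with this action. Also, $\Gamma$ acts transitively on the possible outputs. Two facts follow.

- The selector is balanced for each value of $U$. Lemma A.1 proves part 1, and (3) shows that $U$ is independent of $(Y,C)$.
- Under $\mathbb P_c$, every $\Gamma$-invariant event is independent of the output. By (3), its conditional probability given $(Y,C,U)$ equals its probability under $\mathbb P_c$.

A false alarm is an invariant event, so it suffices to bound its probability under $\mathbb P_c$.

Suppose an epoch's first block is safe. Then every block entered through Step 3 is safe, so Step 4 is always possible. The selector follows admissible paths until it reaches STOP or the epoch ends. No alarm occurs.

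Suppose the first block is unsafe. The path is then determined by priorities alone, and the safety test has read instructions only at depth $k$. An alarm requires the auditor to pass the first $G$ rounds without reading STOP. Blocks have length at most $\ell$, so it must read at least $G/\ell$ instructions. Each one after the first is fresh. The probability is at most

$$
(1-1/\ell)^{2\ell\log N}\le N^{-2}.
$$

At most $N$ epochs meet the audit, which proves part 2. □

### A.3 Green paths through a typical cell

Let $S_j$ count the active rounds among a cell's first $j$ rounds. Call the cell *typical* if $S_j\ge(1-p)j-r/2$ for all $j\le k$. For large $N$, a typical cell has at least $r$ active rounds.

Let $Z$ count the all-green paths through the cell from a fixed prefix, under fresh colours. Define

$$
f(z)=\frac1{\max(z,M^2)},\qquad a(z)=\mathbf 1\{z\ge M\}\,zf(z),\qquad\pi=\mathbb E\,a(Z).
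$$

Thus $a(Z)$ is the probability that a CHECK endpoint is ready, given the colours below it.

**Lemma A.2.** *For a typical cell and large $N$, we have $M\pi\ge2^{r/2}/(4(k+1))$. This bound tends to infinity.*

*Proof.* First, $\mathbb EZ=\sigma^k2^{S_k}\ge2^{5r/2}\ge2M^2$.

Let $I$ be the number of nodes in the cell shared by two independent uniform paths. Then $\mathbb P[I\ge j]=2^{-S_j}$. Since $\sigma^{-1}\le2^{1-p}$,

$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,\sigma^{-I}\le\sum_{j=0}^k2^{-S_j}\sigma^{-j}\le(k+1)2^{r/2}.
$$

The Paley–Zygmund inequality gives $\mathbb P[Z\ge\mathbb EZ/2]\ge2^{-r/2}/(4(k+1))$. On this event $Z\ge M^2$, so $a(Z)=1$. □

### A.4 Proof of Theorem 3.1: detection

Fix $d$ and the backend's randomness, and condition on $Y_{\le N+\ell}=y$. This fixes $\nu$ and the executed word. Assume $\log^2N<\nu\le N-d+1$. By Lemma A.1, collisions are independent, each with probability at most $p$. The offset $U$ remains independent and uniform. Every error term below depends only on $N$, $p$, and $d$.

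**Step 1: regular candidates.** Call $(c,U)$ *regular* if the following hold.

- **(R1)** Rounds $\nu,\dots,\nu+d-1$ lie in one cell $Q$, which starts after the first $G$ rounds of its epoch.
- **(R2)** The first cell of that epoch, the cell before $Q$, and $Q$ are typical.
- **(R3)** Every interval of $\ell$ rounds that starts in that epoch, no later than $\nu$, has more than $4k$ active rounds.

Since $\nu>H$, its position within its epoch is uniform. Hence (R1) fails with probability at most $d/k+(G+k)/H=o(1)$.

By Kolmogorov's maximal inequality, a given cell is atypical with probability at most $(k/4)/(r/2)^2=k/r^2=o(1)$. This handles (R2).

An interval that violates (R3) contains a set of $\ell-4k$ collisions. Thus (R3) fails with probability at most

$$
H\ell^{4k}p^{\ell-4k}\le\frac H{\log N}\Big(\frac\ell p\Big)^{4k}p^{(\log\ell_*)^3}
=\exp\Big(O\big((\log\ell)^{5/2}\big)-\log(1/p)(\log\ell_*)^3\Big)=o(1).
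$$

From now on fix a regular $(c,U)$. By (3), the conditional law of the labels is $\mathbb P_c[\,\cdot\mid Y=y]$. Steps 2 and 3 work under $\mathbb P_c$ without this conditioning, and Step 4 restores it.

**Step 2: the auditor checks $Q$.** Define a *reference walk* in the epoch containing $Q$. It starts at the first block and accepts every proposal from Step 3 of Algorithm 1 without testing safety. It halts if there is no proposal.

Every block of this walk has at least $M$ admissible paths. For the first block this follows from (R2), and for later blocks from the proposal rule.

Every block also has fewer than $r+k\le2k$ active rounds, by minimality of the skip length. The same holds for the $s$ cells after it. By (R3), every block starting no later than $\nu$ therefore passes the algorithm's length test.

When the reference walk enters a block, it has not read the instructions, priorities, or coins at that block's endpoints. Nor has it read the colours in the following cell. Given its history, the probability that no admissible endpoint is marked STOP is at most $(1-\ell^{-2})^M\le e^{-\ell^2}$. The same bound holds for SKIP($s$) whenever the length test passes.

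Apply these bounds to all blocks through the one containing $\nu$, and apply the STOP bound to the next block as well. Except with probability $2He^{-\ell^2}$, Algorithm 1 agrees with the reference walk through $Q$.

The cell before $Q$ has at least $r$ active rounds, so the block containing it ends with that cell. This block has at least $M$ admissible endpoints. Each is independently ready with probability at least $(1-2/\ell)\pi\ge\pi/2$, where $\pi$ is computed for $Q$.

Let $F$ be the event that Algorithm 1 enters $Q$ as a checked block through an accepted proposal, and leaves it through another. We have shown that

$$
\mathbb P_c[F^c]\le2He^{-\ell^2}+e^{-M\pi/2}=o(1).\tag{4}
$$

Here we used $\log H=O(\ell)$ and Lemma A.2. The event $F$ is $\Gamma$-invariant. On $F$, the algorithm agrees with the reference walk through $Q$.

**Step 3: paths through the losing candidate.** The selector prefers cells with many green paths. We must show that this barely helps a backend that switches to the losing candidate.

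Suppose round $\nu$ is active and $1\le j\le d$. Let $W$ be a uniformly random path of $j$ candidate-tree nodes that starts at the unselected sibling in round $\nu$. We claim that

$$
\mathbb P_c[F,\ W\text{ is green}]\le\sigma^j\Big(1+\frac1{M\pi}\Big).\tag{5}
$$

Condition on the reference walk entering $Q$ as a checked block from a given prefix $x$. The competing endpoints had i.i.d. instructions, priorities, coins, and colours below them, and $x$ was the ready one of highest priority. The colours in $Q$ below $x$ therefore have density $a(Z)/\pi$ with respect to their product law.

Given these colours, the labels used for the next proposal are fresh and exchangeable among the $Z$ admissible endpoints. Each is proposed with probability at most $1/Z$.

For a candidate path $u$ through $Q$, let $W_u$ be the random side path defined from $u$. Since $a(z)/z\le f(z)$ for $z\ge1$, the conditional probability that a proposal exists and its side path is green is at most

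$$
\frac1\pi\sum_u\mathbb E\big[f(Z)\,\mathbf 1\{u\text{ green}\}\,\mathbf 1\{W_u\text{ green}\}\big],
$$

where the expectation uses fresh colours.

The $j$ nodes of $W_u$ are disjoint from $u$. Making them green cannot decrease $Z$, and $f$ is nonincreasing. The last display is therefore at most

$$
\frac{\sigma^j}\pi\sum_u\mathbb E\big[f(Z)\mathbf 1\{u\text{ green}\}\big]=\frac{\sigma^j}\pi\,\mathbb E[Zf(Z)]\le\frac{\sigma^j}\pi\Big(\pi+\frac1M\Big).
$$

The final inequality holds because $zf(z)\le1/M$ for $z<M$. This proves (5).

**Step 4: the executed path.** Of the $d$ executed prefixes ending in rounds $\nu,\dots,\nu+d-1$, let $j\in\{0,\dots,d\}$ lie in the candidate tree. They are the first $j$. The other $d-j$ have colours independent of everything the selector reads, and contribute a factor $\sigma^{d-j}$.

Suppose $j\ge1$. The group $\Gamma$ acts transitively on pairs consisting of a possible output and a $j$-node path that leaves it at round $\nu$. Indeed, first map one output to the other, and then move the side path within the sibling's subtree. It follows that

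$$
\mathbb P_c[F,\ \text{these $j$ executed prefixes are green}\mid Y=y]=\mathbb P_c[F,\ W\text{ is green}].
$$

The executed and selected words agree before $\nu$. On $F$, the auditor therefore checks $Q$, and by (R1) any red prefix there causes an alarm. Combining (4) and (5) gives, for every $0\le j\le d$,

$$
\mathbb P_c[\tau\ge\nu+d\mid Y=y]\le\sigma^d\Big(1+\frac1{M\pi}\Big)+\mathbb P_c[F^c]=2^{-(1-p)d}+o(1).
$$

Add the errors from Step 1, and average over $y$ and the backend's randomness. This proves the bound for each fixed $d$. Since $m_N(d)$ is nonincreasing in $d$ and $2^{-(1-p)d}\to0$, the error can be chosen uniformly in $d$. □

### A.5 Proof of Theorem 3.2

Let $\mathcal S$ be the support of $D$, and let $v$ have probability $p$. The choice of $g$ gives $p^g\ge\mu^g\ge N^{-1/6}$.

**Few collision windows allow a quick alarm.** Consider honest execution. Call a round $T\le N$ *exposed* if all three conditions hold:

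1. Rounds $T-\ell+1,\dots,T$ are collisions. This condition is empty when $\ell=0$.
2. There is no alarm through $T$.
3. Appending some word in $\mathcal S^{2g}$ to $Y_{\le T}$ would cause an alarm by $T+2g$.

Under the first condition, $Y_{\le T}$ is determined by $K$ and $C_{\le T}$. Choices through round $T-\ell$ use only these data, and the remaining choices are forced. Exposure is therefore determined by $(K,C_{\le T})$. So is the first word, in a fixed order, that witnesses the third condition.

The next $2g$ candidate pairs are independent of these data. With probability at least $\mu^{4g}$, they all collide and spell that word, forcing a false alarm. Hence

$$
\mu^{4g}\sum_T\mathbb P[T\text{ is exposed}]\le\sum_T\mathbb P[T<\tau\le T+2g]\le2g.
$$

The expected number of exposed rounds is at most $2gN^{2/3}$.

**The attack.** Let $b=\lfloor N/(4g)\rfloor$, and divide the last $2gb$ rounds of the audit into $b$ segments of length $2g$. Call a segment *marked* if its first $g$ selected views all equal $v$.

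By preservation, the number of marked segments is binomial with parameters $b$ and $p^g$. By Chebyshev's inequality, with probability $1-o(1)$ it is at least

$$
h=\lfloor bp^g/2\rfloor\ge N^{5/6}/(10g),
$$

where the last inequality holds for large $N$.

The backend draws $i$ uniformly from $\{1,\dots,h\}$. It behaves honestly until the midpoint of the $i$th marked segment. It then replaces each of the next $g$ views by a different element of $\mathcal S$.

**The attack succeeds.** The index $i$ is independent of the honest run. The chosen segment therefore contains an exposed round with probability at most $2gN^{2/3}/h=o(1)$.

Condition on $Y_{\le N}$ and $i$. By Lemma A.1, the first $g$ rounds of the chosen segment collide independently with probability $p$. The mean waiting time for $\ell$ consecutive successes in such trials is $(p^{-\ell}-1)/(1-p)$. By Markov's inequality, these rounds lack a run of $\ell$ collisions with probability at most

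$$
\frac{p^{-\ell}}{(1-p)g}=O\big(p^{\ell_*-\ell}\big)=o(1).
$$

So, with probability at least $1-\alpha-o(1)$, the honest run has no alarm and the chosen segment's first half contains a round $T$ that ends $\ell$ collisions and is not exposed. The third condition must fail at $T$. No continuation in $\mathcal S^{2g}$ causes an alarm, and the attack ends by round $T+2g$. Finally, $N/2<\nu\le N-g+1$, so this event counts in (1). □

### A.6 Proof of Theorem 3.3

Take $\mathcal O$ to be the $q$ views, and put $\rho=2^{-(1-1/q)}$. Note that $\rho>1/q$. Fix $d$, and split the first $bd$ rounds into $b=\lfloor N/d\rfloor$ groups of length $d$.

Given the key and a word $y$, let $n_i(y)$ count the words in $\mathcal O^d$ that extend $y_{\le(i-1)d}$ with no alarm through round $id$. For every key,

$$
\sum_{y\in\mathcal O^{bd}\text{ without alarm}}\ \prod_{i=1}^b\frac1{n_i(y)}\le1.\tag{6}
$$

Indeed, each product is the probability of reaching $y$ by repeatedly choosing a uniform alarm-free extension.

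Let $S$ count the active rounds among the first $bd$. Condition on the key and on which of these rounds are active. A fixed view belongs to $C_t$ with probability $1/q$ on a collision and $2/q$ otherwise. Thus every fixed word is selected with conditional probability at most $2^Sq^{-bd}$, whatever the lookahead. Together with (6), this gives, under honest execution,

$$
\mathbb E\left[\mathbf 1\{\tau>N\}\,\frac{q^{bd}2^{-S}}{\prod_in_i(Y)}\right]\le1.
$$

Apply Markov's inequality to this bound and Chebyshev's inequality to $S$. With probability at least $1-\alpha-o(1)$,

$$
\prod_i\frac{n_i(Y)}{q^d}\ge\frac{2^{-S}}N\qquad\text{and}\qquad S\le(1-1/q)bd+N^{2/3}.
$$

The arithmetic–geometric mean inequality now gives

$$
\frac1b\sum_i\frac{\mathbb E\,n_i(Y)}{q^d}\ge(1-\alpha)\rho^d-o(1).
$$

Every term is at most one, and only $o(b)$ groups start by round $\log^2N$. Some later group $i$ therefore has $\mathbb E\,n_i(Y)/q^d\ge(1-\alpha)\rho^d-o(1)$.

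Consider a backend that is honest before this group and executes independent uniform views within it. It passes the group without an alarm with probability $\mathbb E\,n_i(Y)/q^d$. With probability $q^{-d}$ it changes nothing. With probability at most $q^{-(d-j)}$, its first change occurs with $j$ rounds of the group remaining, counting that round.

The position of the first change is independent of the key and candidates. Conditioning on that position therefore gives another valid backend. It follows that

$$
(1-\alpha)\rho^d-o(1)\le q^{-d}+\sum_{j=1}^dq^{-(d-j)}m_N(j).
$$

If $\limsup_Nm_N(j)\le A\theta^j$ for all $j$, then letting $N\to\infty$ yields

$$
(1-\alpha)\rho^d\le(1+Ad)\max(\theta,1/q)^d.
$$

For $\theta<\rho$, this fails when $d$ is large. □
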